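# How Far Does the Spectral-Gap Lower Bound Extend in Non-convex Stochastic Decentralized Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ nodes, a weight matrix with connectivity measure $\beta$ can slow smooth non-convex optimization by a factor $1/\sqrt{1-\beta}$. Yuan et al. [1] proved this for $\beta\le\cos(\pi/n)$. Arguments based on graph distance cannot go substantially further, since distances are smaller than $n$.

This paper treats the remaining range for *gap-tuned* algorithms: linear gossip methods whose coefficients depend on the weight matrix only through $n$ and $\beta$. We prove that the lower bound survives down to $1-\beta=\exp(-\Theta(n^{2/3}))$ and fails beyond that point. More precisely, let $\ell=\ln\frac1{1-\beta}$. For the best iterate under small positive noise, the optimal slowdown is, up to constant factors, $(1-\beta)^{-1/2}\exp(-\Theta(\ell^3/n^2))$ when $\ell\le n$, and $(2\ell/n)^{\Theta(n)}$ when $\ell>n$. The lower bound hides random eigenvalues in a barbell graph. The upper bound guesses holes in the spectrum.

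## 1 Introduction

**1.1 Motivation.** In decentralized optimization, $n$ nodes minimize the average of their local losses and communicate by multiplying with a weight matrix $W$. Both the tuning and the guarantees of standard methods are expressed through one number, $\beta=\|W-\frac1n\mathbf 1\mathbf 1^T\|$. Whether these guarantees are optimal depends on how $\beta$ compares with $n$.

**Known limits.** Lu and De Sa [2] proved a lower bound of the form

$$\Omega\Big(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta}{T\sqrt{1-\beta}}\Big)\tag{1}$$

on the squared gradient norm after $T$ rounds, using a path. Here $L$ is the smoothness constant, $\Delta$ the initial suboptimality and $\sigma^2$ the gradient variance. Yuan et al. [1] stressed that $n$ must be held fixed, and obtained (1) for every $\beta\le\cos(\pi/n)$. Their algorithm MG-DSGD nearly attains (1), under bounded heterogeneity, for all $\beta<1$.

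The uncovered range contains ordinary networks. For example, the maximum-degree Laplacian rule on a barbell graph gives $1-\beta=\Theta(n^{-3})$. In that range, a method that knows the whole spectrum beats (1), because it can average exactly in $n-1$ rounds (finite-time consensus, cf. [9]). The methods compared in [1] use no such knowledge. This raises the question:

*For which pairs $(n,\beta)$ is (1) a lower bound for gossip algorithms that are tuned by $\beta$?*

**Challenges.** The usual proof splits a chain-like function between two distant sets of nodes, so that each step along the chain costs one crossing of the graph. We need each step to cost far more rounds than there are nodes. Small edge weights make a signal weak without delaying it, and an algorithm may amplify it. We must therefore penalize amplification, even for an algorithm that tries a different amplifier in every round.

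**1.2 Main results.** Write $\delta=1-\beta$ and $\ell=\ln(1/\delta)$. For $a>0$, define

$$\chi_a(n,\beta)=\begin{cases}\delta^{-1/(2+a\ell^2/n^2)},&\ell\le n,\\[2pt] (2\ell/n)^{n/a},&\ell>n.\end{cases}$$

For fixed $a$, the first expression equals $\delta^{-1/2}\exp(-\Theta(\ell^3/n^2))$.

- We construct random weights on a barbell graph such that every low-degree polynomial either transmits very little across the graph or is very likely to be large at a hidden eigenvalue (Theorem 1).
- We prove (1) for all gap-tuned algorithms and all $\beta<1$, with $\chi_{500}$ in place of $1/\sqrt{1-\beta}$. An exponentially small amount of noise suffices (Theorem 2).
- We give a gap-tuned algorithm with network factor $O(\chi_{a_0})$ for a universal $a_0>0$ (Theorem 3). Hence the factor $1/\sqrt{1-\beta}$ is necessary exactly when $\ell=O(n^{2/3})$ (Corollary 1).

**Table 1.** The factor multiplying $L\Delta/T$, up to constants. LB and UB denote lower and upper bounds. The first row also covers algorithms that know $W$.

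| | Reference | Range | Network factor |
|---|---|---|---|
| LB | [1] | $\beta\le\cos(\pi/n)$ | $\delta^{-1/2}$ |
| LB | Theorem 2 | $\beta\le1-e^{-n^{2/3}}$ | $\delta^{-1/2}$ |
| LB | Theorem 2 | $\beta<1$ | $\chi_{500}$ |
| UB | DeTAG [2], MG-DSGD [1] | $\beta<1$ | $\delta^{-1/2}$ times logarithms |
| UB | Theorem 3 | $\beta<1$ | $\chi_{a_0}$ |

**1.3 Other related works.**

**Lower bounds.** The use of distant node sets to obtain spectral-gap bounds goes back to [3]. Later bounds for time-varying graphs [4], digraphs [5], asynchronous networks [6] and stochastic convex problems [7] also count hops, so their delay per step is $O(n)$ rounds. Bounds with few nodes and arbitrarily small gaps are known for individual methods, such as gradient tracking [8]. Our algorithm class is a network analogue of the oblivious methods of Arjevani and Shamir [10]. Colla and Hendrickx [11] numerically bound the worst-case performance of given methods of this kind over spectral classes of matrices.

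**Polynomials on sets with holes.** Known holes in a spectrum can accelerate gradient methods [12, 13]. Our construction for $\ell>n$ resembles the multiscale recursion in [13]. Our growth estimate is related to Beurling's harmonic-measure estimate and to work of Carleson and Totik [15], and its proof uses Agmon's weighted-energy method [16]. The upper bound uses residual polynomials [17, 18].

## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$, starting from $0$, in unrestricted dimension. The letters $c,C$ denote positive universal constants.

- **Function class.** Each $f_i$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le2L\Delta$. The last condition is absent from [1]. Imposing it strengthens the lower bound.
- **Oracle class.** Each query uses fresh independent randomness and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.
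- **Weight matrix class.** $\mathcal W_{n,\beta}$ consists of the symmetric, nonnegative, doubly stochastic matrices with $\|W-\frac1n\mathbf 1\mathbf 1^T\|=\beta$. We write $H=I-W$.
- **Algorithm class.** Let the rows of $X^t$ be the query points in round $t$, and let the rows of $G^t$ be the answers. A *gap-tuned algorithm* has the form

$$X^t=\sum_{s<t}P_{t,s}(H)\,G^s,\qquad \deg P_{t,s}\le t-s,\qquad 0\le t\le T.\tag{2}$$

The real polynomials $P_{t,s}$ may depend arbitrarily on $(n,\beta,L,\Delta,\sigma,T)$.

This class allows unlimited memory, any number of vectors per message, and time-varying coefficients of any sign and size. Unrolling the recursions shows that it contains DSGD, D², gradient tracking, DeTAG, MG-DSGD and their linear momentum variants. It excludes node-dependent coefficients and coefficients computed from observed data.

**Metrics.** Let $\bar x^t$ be the average of the rows of $X^t$. We use

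$$\mathcal E_{\rm span}=\mathbb E\inf_{x\in\operatorname{span}\{x_i^t\}}\|\nabla f(x)\|^2,\qquad \mathcal E_{\rm best}=\min_{t\le T}\mathbb E\|\nabla f(\bar x^t)\|^2 .$$

Clearly $\mathcal E_{\rm span}\le\mathcal E_{\rm best}$. Our lower bound concerns $\mathcal E_{\rm span}$, so it covers every output allowed in [1]. Our upper bound concerns $\mathcal E_{\rm best}$.

## 3 Barbell graph with hidden eigenvalues

The proofs for this section are in Appendix B.

**Definition 1.** Let $n\ge250$ and $N=\lfloor n/5\rfloor$. Take two clusters $C_1,C_2$ of $2N$ nodes each, and a path with unit weights on the remaining nodes. Join one end of the path to all of $C_1$ and the other end to all of $C_2$, using weights $1/(2N)$. Let $H_0$ be the Laplacian of this graph.

Let $U$ be the space of vectors that are constant on each cluster. Choose $\tau$ so that the least positive eigenvalue of $\tau H_0$ on $U$ is $\delta$. In each cluster, remove one node at a time to obtain sets

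$$C_\nu=C_\nu^1\supset C_\nu^2\supset\dots\supset C_\nu^{N+1}=S_\nu,\qquad \nu=1,2.$$

We call $S_1,S_2$ the *cores*. Given $\Gamma\ge2$, put

$$\theta=4e\Gamma n^2\delta,\qquad\lambda=\ln(1/\theta),\qquad w=\lambda/N,$$

and assume $\lambda\ge18$. Draw $u_1,\dots,u_N$ independently, with $\ln u_j$ uniform on the cell $I_j=[-\lambda+(j-1)w,\,-\lambda+jw]$. Set $u_0=\tau/(2N)$, $u_{N+1}=1$, and

$$H=\tau H_0+\sum_{\nu=1}^2\sum_{j=1}^{N+1}(u_j-u_{j-1})\,\Pi(C_\nu^j).$$

Here $\Pi(S)$ is the orthogonal projector onto the zero-sum vectors supported on $S$.

Prescribing eigenvalues through nested sets is a classical device [19].

**Lemma 1.** *For every outcome of the $u_j$:*

1. *$W=I-H$ belongs to $\mathcal W_{n,\beta}$ and has smallest eigenvalue $0$.*
2. *For each $\nu$ and $1\le j\le N$, the matrix $H$ has a unit eigenvector in $U^\perp$ with eigenvalue $u_j$ whose entries on $S_\nu$ are at least $1/n$.*
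3. *For every polynomial $P$ and nodes $i,i'$ in different clusters, $|P(H)_{ii'}|\le\Gamma^{-N}\max_{\zeta\in\mathbb C,\,|\zeta|\le\theta/e}|P(\zeta)|$.*

The role usually played by the diameter is taken by

$$r=\begin{cases}\big\lfloor(Ne^{\lambda/2})^{1/(1+2w^2)}\big\rfloor,&w\le1,\\[2pt] \big\lfloor(2w)^{N/8}\big\rfloor,&w>1.\end{cases}\tag{3}$$

**Theorem 1.** *Let $P$ be a fixed real polynomial of degree at most $r$, and let $M>0$. If*

$$\mathbb P\Big(\max_{1\le j\le N}|P(u_j)|\le M\Big)\ge\frac1r,\tag{4}$$

*then $|P(H)_{ii'}|\le Me^{300N}\Gamma^{-N}$ for all $i,i'$ in different clusters and all outcomes of the $u_j$.*

**Remark 1.** The graph, the eigenvectors and both extreme nontrivial eigenvalues of $W$ are the same for almost all outcomes. Revealing them to the algorithm therefore does not affect the argument.

## 4 Lower bounds beyond $\cos(\pi/n)$

**Theorem 2.** *There are universal constants $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, $\beta\in[0,1)$, $L,\Delta>0$, $T\ge1$ and $\sigma^2\ge e^{-n}(1-\beta)L\Delta$. For every gap-tuned algorithm there are admissible functions, oracles and $W\in\mathcal W_{n,\beta}$ such that*

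$$\mathcal E_{\rm span}\ge c\min\Big\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{\chi_{500}(n,\beta)\,L\Delta}{T}\Big\}.$$

The proof, in Appendix C, splits a chain between the two cores and adds one noisy coordinate. By Theorem 1, a polynomial that moves a signal across the graph quickly is very likely to amplify this noise. The functions reveal nothing about the chain at points where the noisy coordinate is large.

**Remark 2 (Comparison with existing bounds).** For $\ell\le n^{2/3}$ we have $\chi_{500}=\Theta(\delta^{-1/2})$, which gives (1). The network factor can thus be as large as $\exp(n^{2/3}/2)$, up to a constant, on a graph of diameter less than $n$.

**Remark 3 (Randomization).** The distribution of hard instances does not depend on the algorithm. Theorem 2 therefore also holds when the polynomials in (2) are drawn at random, independently of the instance and the oracle.

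## 5 Gradient tracking with guessed spectral holes

A spectrum of $n$ points leaves holes in $[\delta,2]$. Their positions are unknown, but a short list of guesses suffices. The proofs for this section are in Appendix D.

Call a list $\mathcal Q$ of real polynomials with $q(0)=1$ an *$n$-cover* if, for every set of at most $n$ points in $[\delta,2]$, some $q\in\mathcal Q$ satisfies $|q|\le1/2$ on that set.

**Lemma 2.** *For a universal $a_0\in(0,1/4]$, there is an $n$-cover whose size and degrees are at most $C\chi_{a_0}(n,\beta)$.*

We run one copy of stochastic gradient tracking [20] for each member of the cover.

> **Algorithm 1.** For each $q\in\mathcal Q$, set $X_q^0=Y_q^{-1}=G_q^{-1}=0$. In cycle $k=0,\dots,K-1$:
>
> 1. Using one round per copy, sample $G_q^k$ at $X_q^k$ and set $Y_q^k=q(H)Y_q^{k-1}+G_q^k-G_q^{k-1}$.
> 2. Using $\max_q\deg q$ gossip rounds shared by all copies, compute $q(H)Y_q^k$ and $X_q^{k+1}=q(H)(X_q^k-\gamma Y_q^k)$.

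**Theorem 3.** *Let $n'\ge n$ and $\chi=\chi_{a_0}(n',\beta)$. With the $n'$-cover of Lemma 2 and suitable $\gamma$ and $K$, Algorithm 1 is gap-tuned, and on every admissible instance*

$$\mathcal E_{\rm best}\le C\Big(\sigma\sqrt{\frac{\chi L\Delta}{T}}+\frac{\chi L\Delta}{T}\Big).$$

Let $T^\star$ be the least $T$ for which some gap-tuned algorithm guarantees $\mathcal E_{\rm best}\le\varepsilon$.

**Corollary 1.** *Suppose $n\ge n_0$ and $e^{-n}(1-\beta)L\Delta\le\sigma^2\le\varepsilon\le cL\Delta$, with $c$ sufficiently small. Then*

$$c\,\chi_{500}(n,\beta)\,\frac{L\Delta}{\varepsilon}\le T^\star\le C\,\chi_{a_0}(n,\beta)\,\frac{L\Delta}{\varepsilon}.$$

*Along any sequence of such parameters,*

$$T^\star=\Omega\Big(\frac{L\Delta}{\varepsilon\sqrt{1-\beta}}\Big)\quad\text{if and only if}\quad\ln\frac1{1-\beta}=O(n^{2/3}).$$

**Remark 4 (The exponent $2/3$).** On a logarithmic scale, $n$ eigenvalues leave holes of width about $\ell/n$. Each hole reduces the required degree by a factor $1+\Theta(\ell^2/n^2)$. A list shorter than $\delta^{-1/2}$ can guess $\Theta(\ell)$ holes at once, for a total gain of $\exp(\Theta(\ell^3/n^2))$. Theorem 2 shows that this order in the exponent cannot be improved.

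**Remark 5 (Scope).** Algorithm 1 serves to locate the threshold. It sends many vectors per round, does not identify its best iterate, and does not retain linear speedup under large noise. No constants have been optimized.

## 6 Conclusion

For algorithms tuned by the spectral gap, the lower bound of [1] extends from gaps of order $n^{-2}$ to gaps $\exp(-\Theta(n^{2/3}))$, and no further. We also determined the network factor beyond this threshold, up to constants in the exponents. The noiseless case and the Polyak–Łojasiewicz case remain open in this range. The threshold could also move if the message size or the output rule is restricted.

## A Preliminary

**The distance bound.** Theorem 2 of [1], in the form proved in its appendix, gives

$$\mathcal E_{\rm span}\ge c\min\Big\{L\Delta,\ \frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{\min\{n,\delta^{-1/2}\}L\Delta}{T}\Big\}\tag{5}$$

on some instance, for $\beta\le\beta_0:=\cos(\pi/n)$ and all zero-respecting gossip algorithms. These include (2). Short horizons are covered by appending idle rounds. The instances used there satisfy our initial-gradient condition, and their weight matrices are symmetric, nonnegative and positive semidefinite.

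Inequality (5) also holds for $\beta>\beta_0$. Take the matrix $W_0$ for $\beta_0$ and use $I-\frac{1-\beta}{1-\beta_0}(I-W_0)\in\mathcal W_{n,\beta}$. A polynomial in this matrix is a polynomial of the same degree in $W_0$.

**The chain function** ([14]; also recalled in [1]). There are smooth functions $\Psi,\Phi$, bounded together with their first two derivatives, such that $\Psi=0$ on $(-\infty,1/2]$ and the following holds. For $x\in\mathbb R^d$, set $x_0=1$ and define *link* $k\in\{1,\dots,d\}$ as

$$\Psi(-x_{k-1})\Phi(-x_k)-\Psi(x_{k-1})\Phi(x_k).$$

Then the sum $h$ of all links satisfies $\|\nabla h(x)\|\ge1$ whenever $x_d=0$.

Link $k$ has zero gradient when $|x_{k-1}|\le1/2$. Let $h_1$ and $h_2$ be the sums of the odd and even links. Links of equal parity involve disjoint variables, so for a universal $B\ge1$,

$$|h_\nu|\le Bd,\qquad\|\nabla h_\nu\|_\infty\le B,\qquad\|\nabla^2h_\nu\|\le B.\tag{6}$$

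**Green's functions.** Let $E=[\delta,2]\setminus\bigcup_j(a_j,b_j)$, where the finitely many holes have disjoint closures inside $(\delta,2)$. Let $g_\infty$ and $g_0$ be the Green's functions of $\widehat{\mathbb C}\setminus E$ with poles at $\infty$ and $0$. By the classical formula (see [17]),

$$g_\infty(0)=\int_0^\delta\frac1{\sqrt{(\delta-u)(2-u)}}\prod_j\frac{c_j-u}{\sqrt{(a_j-u)(b_j-u)}}\,du.\tag{7}$$

The points $c_j\in(a_j,b_j)$ are determined by requiring that this integrand, with absolute values under the roots, has integral zero over each hole.

The upper bound for residual polynomials in [18] gives, for every $m\ge1$, a real polynomial $q$ of degree at most $m$ with $q(0)=1$ and

$$\max_E|q|\le2\exp\Big(\sum_j\max_{[a_j,b_j]}g_0-m\,g_\infty(0)\Big).\tag{8}$$

## B Barbell graph with hidden eigenvalues

### B.1 Proof of Lemma 1

All weighted degrees in $H_0$ are at most $2$, so $\|H_0\|\le4$. For $v\in U$, the form $v^TH_0v$ is a sum of fewer than $n$ squared consecutive differences. A zero-sum unit vector has two entries that differ by at least $n^{-1/2}$. By Cauchy–Schwarz, the least positive eigenvalue of $H_0$ on $U$ is at least $n^{-2}$. Hence

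$$\tau\le n^2\delta,\qquad\|\tau H_0\|\le\theta/(e\Gamma),\qquad u_0\le\theta\le u_1.$$

Each $\Pi(S)$ is a multiple of a clique Laplacian, so $H$ is a Laplacian with nonnegative weights. The space $U$ is invariant, and $H=\tau H_0$ on it. The space $U^\perp$ is spanned by the zero-sum vectors on the clusters, and $\tau H_0=u_0I$ there.

For $j\le N$, let $v_j$ be the zero-sum unit vector supported on $C_\nu^j$ that is constant and positive on $C_\nu^{j+1}$. The projector $\Pi(C_\nu^k)$ fixes $v_j$ if $k\le j$ and annihilates it otherwise. Thus $Hv_j=u_jv_j$. With $m=|C_\nu^{j+1}|$, the entries of $v_j$ on the core equal $1/\sqrt{m(m+1)}\ge1/n$. This proves part 2.

The rest of $U^\perp$ consists of zero-sum vectors on the cores, which have eigenvalue $1$. So $0$ is a simple eigenvalue of $H$, and the others lie in $[\delta,1]$, with both endpoints attained. In particular $H_{ii}\le1$, and part 1 follows.

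For part 3, the $U^\perp$-component of a coordinate vector stays in its own cluster under both $H$ and $H_0$. Hence $P(H)_{ii'}=P(\tau H_0)_{ii'}$. The clusters are more than $N$ hops apart, so monomials of degree at most $N$ contribute nothing. By Cauchy's estimate, the monomial of degree $k$ contributes at most $\Gamma^{-k}\max_{|\zeta|\le\theta/e}|P|$. Summing over $k>N$ completes the proof. ∎

### B.2 A Poincaré inequality on one cell

**Lemma 3.** *Let $0<w\le1$. Let $\phi$ be Lipschitz on $[0,w]\times[0,\pi]$ and vanish on $S\times\{0\}$, where $|S|=\eta w>0$. Then*

$$\iint|\nabla\phi|^2\ge\Big(\frac12-\frac w\pi\ln\frac1\eta\Big)_+^2\iint\phi^2.$$

*Proof.* Expand $\phi(x,y)=a_0(y)+\sqrt2\sum_{k\ge1}a_k(y)\cos(\pi kx/w)$. Then

$$\frac1w\iint\phi^2=\sum_{k\ge0}\int_0^\pi a_k^2,\qquad\frac1w\iint|\nabla\phi|^2=\sum_{k\ge0}\int_0^\pi\Big(a_k'^2+\frac{\pi^2k^2}{w^2}a_k^2\Big).$$

Let $e_k$ be the average of $\cos(\pi kx/w)$ over $S$. Parseval's identity for $\mathbf 1_S$ gives $\sum_{k\ge1}e_k^2=(1/\eta-1)/2$. The partial sums $s_k=\sum_{i=1}^ke_i^2$ are at most $k$, so

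$$\sum_{k\ge1}\frac{e_k^2}{k}\le2\sum_{k\ge1}\frac{s_k-s_{k-1}}{1+s_k}\le2\ln\frac1\eta.$$

Averaging $\phi(\cdot,0)$ over $S$ gives $a_0(0)=-\sqrt2\sum_{k\ge1}e_ka_k(0)$. By Cauchy–Schwarz,

$$a_0(0)^2\le4\ln(1/\eta)\sum_{k\ge1}k\,a_k(0)^2.\tag{9}$$

For $\omega>0$, minimizing over functions with a prescribed value at $0$ gives $\int_0^\pi(a'^2+\omega^2a^2)\ge\omega\tanh(\pi\omega)\,a(0)^2$. Take $\omega=3k/w$, so that $\pi^2k^2/w^2\ge\omega^2+1/4$. The energy of mode $k\ge1$ is then at least

$$\frac14\int_0^\pi a_k^2+\frac{2k}{w}a_k(0)^2.$$

If $\eta<1$, then by (9) the last terms sum to at least $a_0(0)^2/b$, where $b=2w\ln(1/\eta)$. This is the energy of the linear extension of $a_0$ to $[-b,0]$ that vanishes at $-b$. Wirtinger's inequality on $[-b,\pi]$ gives

$$\int_0^\pi a_0'^2+\frac{a_0(0)^2}{b}\ge\Big(\frac{\pi}{2(\pi+b)}\Big)^2\int_0^\pi a_0^2.$$

If $\eta=1$, then $a_0(0)=0$ and Wirtinger's inequality applies directly with $b=0$. Finally, $\frac12\ge\frac{\pi}{2(\pi+b)}\ge\frac12-\frac b{2\pi}$. ∎

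### B.3 Proof of Theorem 1

Define

$$v(x,y)=\ln^+\frac{|P(e^{x+iy})|}{M},\qquad V(x)=\max_yv(x,y),\qquad\bar v(x)=\frac1\pi\int_0^\pi v(x,y)\,dy.$$

By Lemma 1(3), it suffices to show $V(-\lambda-1)\le300N$.

As a function of $e^{x+iy}$, $v$ is nonnegative, locally Lipschitz and subharmonic. It is even in $y$ because $P$ is real. Hence $\bar v$ is nondecreasing. The Poisson inequality and the degree bound give

$$V(x-1)\le\tfrac{e+1}{e-1}\,\bar v(x),\qquad V(x+s)\le V(x)+rs\quad(s\ge0).\tag{10}$$

Let $Z=\{x:v(x,0)=0\}$ and $\eta_j=|Z\cap I_j|/w$. Assumption (4) says that $\prod_j\eta_j\ge1/r$.

*(Step 1: local decay rates.)* Define $\kappa$ on $[-\lambda,0]$ as follows.

- If $w\le1$, let $\kappa=\frac12-\frac w\pi\ln(1/\eta_j)$ on $I_j$ when this number is at least $1/4$, and $\kappa=0$ on $I_j$ otherwise.
- If $w>1$, let $\kappa=\frac12\mathbf 1_Z$.

In both cases $\kappa^2\ge\kappa/4$. Also, every Lipschitz $\phi$ vanishing on $Z\times\{0\}$ satisfies

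$$\iint_{I_j\times[0,\pi]}|\nabla\phi|^2\ge\iint_{I_j\times[0,\pi]}\kappa^2\phi^2.\tag{11}$$

For $w\le1$ this is Lemma 3. For $w>1$ it is Wirtinger's inequality on each vertical segment above $Z$.

*(Step 2: a weighted energy estimate.)* Let $x_0$ be a cell endpoint. Put $A(x)=\int_{x_0}^x\kappa$, and suppose $A_0:=A(0)\ge4$. Define $\psi(x)$ to equal $1$ for $x\le x_0$, to equal $\min\{1,e^{1-A(x)}\}$ on $[x_0,0]$, to decrease linearly to zero on $[0,1]$, and to vanish afterwards.

In the plane of $e^{x+iy}$, the function $\psi^2v$ is nonnegative, Lipschitz and compactly supported. Subharmonicity gives $\iint\nabla v\cdot\nabla(\psi^2v)\le0$. By conformal invariance and symmetry, this becomes

$$\iint|\nabla(\psi v)|^2\le\iint\psi'^2v^2\qquad\text{on }\mathbb R\times[0,\pi].$$

Apply (11) to $\psi v$ on the cells in $[x_0,0]$. Where $A>1$ we have $\psi'^2=\kappa^2\psi^2$, and these terms cancel. What remains is

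$$\iint_{\{x\in[x_0,0]:\,A(x)\le1\}\times[0,\pi]}\kappa^2v^2\le\pi e^{2-2A_0}V(1)^2.$$

The left side is at least $\frac\pi4\bar v(x_0)^2$, by $\kappa^2\ge\kappa/4$, Jensen's inequality and the monotonicity of $\bar v$. With (10), we obtain

$$V(x_0-1)\le12e^{-A_0}V(1).\tag{12}$$

Since $12e^{-4}<1/2$ and $V(1)\le V(x_0-1)+r(|x_0|+2)$, we also obtain

$$V(1)\le2r(|x_0|+2).\tag{13}$$

*(Step 3: the case $w\le1$.)* Put $D=w^2\ln r$. On $I_j$ we have $\kappa\ge\frac12-w\ln(1/\eta_j)$. Therefore $A_0\ge|x_0|/2-D$ for every cell endpoint $x_0$. By (3) and $N\ge50$,

$$D\le w^2\ln N+\lambda/6\le\lambda/4.$$

Thus $2D+9\le\lambda$, and some cell endpoint has $2D+8\le|x_0|\le2D+9$. For this endpoint, (13) gives $V(1)\le2r(2D+11)\le22re^D$. Now (12) with $x_0=-\lambda$ gives

$$V(-\lambda-1)\le264\,re^{2D-\lambda/2}=264\,r^{1+2w^2}e^{-\lambda/2}\le264N.$$

*(Step 4: the case $w>1$.)* Take $x_0=-\lambda$. By the AM–GM inequality,

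$$A_0=\frac w2\sum_j\eta_j\ge\frac{wN}2r^{-1/N}\ge\frac N4(2w)^{7/8}\ge\max\Big\{4,\frac N4\ln(2w)\Big\}.$$

Hence $3wr\le(2w)^{2+N/8}\le e^{A_0}$. Since $\lambda+2\le3wN$, inequalities (12) and (13) give $V(-\lambda-1)\le24r(\lambda+2)e^{-A_0}\le24N$. ∎

## C Lower bounds: proof of Theorem 2

The term involving $\sigma$ follows from (5). Since the larger of two terms is at least half their sum, it suffices to prove

$$\mathcal E_{\rm span}\ge cL\Delta\min\{1,\chi_{500}/T\}.\tag{14}$$

*(Step 1: parameters.)* Put $\Lambda=e^{n+\ell}$, so that $\sigma^2\ge L\Delta/\Lambda$. We have $n\chi_{500}^2\le ne^\ell\le\Lambda$. If $T\ge\Lambda^2$, the noise term in (5) therefore implies (14). Assume from now on that $T<\Lambda^2$.

Choose $M=\Lambda^{10}$ and $\Gamma=e^{300}\Lambda^{13/N}$. Since $N\ge n/6$, the parameter $\lambda$ of Definition 1 satisfies

$$\ell-2\ln n-381-78\ell/n\le\lambda\le\ell.\tag{15}$$

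If $\lambda<18$ and $n_0$ is large, then $\delta^{-1/2}\le Cn$, and (5) again implies (14). Otherwise, use the random matrix of Definition 1. The number $r$ in (3) satisfies $1\le r\le\Lambda$. It also satisfies $r\ge c\chi_{500}$, as the following cases show.

- If $\ell\le n$ and $w\le1$, then $Ne^{\lambda/2}\ge ce^{\ell/2}$ and $w\le6\ell/n$. Hence $r\ge c\exp(\ell/(2+144\ell^2/n^2))$.
- If $\ell\le n$ and $w>1$, then $\ell\ge n/6$. Hence $\chi_{500}\le e^{6n/500}\le2^{n/48}\le2r$.
- If $\ell>n$, then $\lambda\ge\ell/2$ by (15), so $w\ge\ell/n>1$. Hence $r\ge\frac12(2\ell/n)^{n/48}$.

*(Step 2: functions and oracles.)* Let $d=\lfloor9T/r\rfloor+2\le\Lambda^4$. Draw $\rho$ uniformly from $[\Lambda^6,2\Lambda^6]$, independently of everything else. Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $(x,z)\in\mathbb R^d\times\mathbb R$, define

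$$F_i(x,z)=\begin{cases}\varphi\big((|z|-\rho)/\sqrt d\big)\,\big(h_\nu(x)-Bd\big),&i\in S_\nu,\\ \sqrt{1+z^2},&i\text{ on the path},\\ 0,&\text{otherwise.}\end{cases}$$

At every node, the oracle adds independent $\mathcal N(0,1/\Lambda)$ noise to the $z$-derivative and returns the other derivatives exactly.

The first two $z$-derivatives of the cutoff are $O(d^{-1/2})$ and $O(d^{-1})$. By (6), every $F_i$ is therefore $L_1$-smooth for a universal $L_1\ge B$. Moreover $\|\nabla F_i(0)\|\le B$, and the average $F$ satisfies $F(0)-\inf F\le4Bd$.

We claim that

$$\|\nabla F(x,z)\|\ge1/8\qquad\text{whenever }x_d=0.\tag{16}$$

If $|z|\le\rho$, then $\nabla_xF=\frac Nn\nabla h$, which proves the claim. If $|z|>\rho$, then every $\partial_zF_i$ is zero or has the sign of $z$, because $h_\nu-Bd\le0$. The path nodes alone contribute at least $1/(5\sqrt2)$ to $|\partial_zF|$.

The actual instance is $f_i(\cdot)=\frac{L\alpha^2}{L_1}F_i(\cdot/\alpha)$, where $\alpha^2=L_1\Delta/(4BLd)$. This scaling multiplies squared gradients and the noise variance by

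$$\frac{L\Delta}{4BL_1d}\le L\Delta.\tag{17}$$

The resulting functions and oracles are admissible. The scaling only multiplies the polynomials in (2) by a constant, so we may analyze the algorithm on the $F_i$.

*(Step 3: the noisy coordinate.)* Let $\xi^s\in\mathbb R^n$ be the noise in round $s$. Define the reference process

$$\hat z^t=\sum_{s<t}P_{t,s}(H)\big(\xi^s+p(\hat z^s)\big),$$

where $p(z)_i=z_i/\sqrt{1+z_i^2}$ on the path and $p(z)_i=0$ elsewhere. This process is independent of $\rho$.

Let $\mathcal G$ be the event that no $|\hat z_i^t|$ with $t<T$ lies in $(\rho,\rho+\sqrt d)$. Then

$$\mathbb P(\mathcal G^c)\le nT\sqrt d/\Lambda^6\le1/\Lambda.$$

Outside this interval, the core functions have zero $z$-derivative. By induction on $t$, the actual $z$-coordinates therefore equal $\hat z^t$ on $\mathcal G$.

The vector $p(z)$ lies in $U$ and depends only on the $U$-component of $z$. Thus, given $H$, the $U$-component of $\hat z^t$ is determined by the $U$-components of the noise. Its other component is $\sum_sP_{t,s}(H)\xi^s_\perp$, where $\xi^s_\perp$ is the projection of $\xi^s$ onto $U^\perp$. These Gaussian projections are independent of the $U$-components of the noise.

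Condition on $H$ and on those $U$-components. By Lemma 1(2), each core coordinate $\hat z_i^t$ is then Gaussian with variance at least

$$\frac1{\Lambda n^2}\max_{s<t,\ 1\le j\le N}P_{t,s}(u_j)^2.\tag{18}$$

*(Step 4: tame and wild rounds.)* Call round $t$ *tame* if every $P_{t,s}$ with $t-s\le r$ satisfies (4), and *wild* otherwise. This classification is deterministic. Call a wild round *undetected* if $|\hat z_i^t|\le2\Lambda^6$ at some core node.

Fix a wild round. With probability at least $1-1/r$, the quantity (18) is at least $M^2/(\Lambda n^2)$. In that case, bounding the Gaussian density and summing over nodes shows that the round is undetected with conditional probability at most

$$n\cdot4\Lambda^6\cdot\frac{n\sqrt\Lambda}{M\sqrt{2\pi}}\le\frac1\Lambda\le\frac1r.$$

The expected number of undetected wild rounds among $0,\dots,T-1$ is thus at most $2T/r$. By Markov's inequality, with probability at least $3/4-1/\Lambda\ge1/2$, the event $\mathcal G$ holds and there are at most $8T/r$ such rounds. We work on this event. In every other wild round, all core nodes have zero cutoff.

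*(Step 5: progress along the chain.)* Say that link $k$ is *active* in a round if some node holding it has nonzero cutoff and $|x_{k-1}|>1/2$. Let $t_k$ be the first such round.

Coordinate $k$ occurs only in links $k$ and $k+1$. Link $k+1$ can be active only after some earlier gradient has had a nonzero coordinate $k$. The first such gradient must therefore come from link $k$. Consequently, if $t_{k+1}<T$, then:

- $t_k<t_{k+1}$;
- column $k$ of $G^s$ vanishes for $s<t_k$;
- for $t_k\le s<t_{k+1}$, this column is supported on the core holding link $k$, and its entries are bounded by $B$.

Suppose that round $t_{k+1}$ is tame and $t_{k+1}-t_k\le r$. By (2) and Theorem 1, every node of the opposite core has, in that round,

$$|x_k|\le rnB\cdot Me^{300N}\Gamma^{-N}=rnB\Lambda^{-3}\le B/\Lambda\le1/2.$$

This contradicts the activity of link $k+1$. So either $t_{k+1}-t_k>r$, or $t_{k+1}$ is an undetected wild round.

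At most $1+T/r+8T/r<d$ links become active. Hence all iterates, and all points in their span, have $x_d=0$. By (16) and (17), the average of $\mathcal E_{\rm span}$ over $(H,\rho)$ is at least $cL\Delta/d$. Some fixed $(H,\rho)$ does at least as well as this average. Since $r\ge c\chi_{500}$, this proves (14). ∎

## D Convergence of Algorithm 1

### D.1 Proof of Lemma 2 for $\ell\le n$

In this range $\chi_a\ge\delta^{-1/2}e^{-a\ell^3/(4n^2)}$. It therefore suffices to bound the size and degrees by $C\delta^{-1/2}e^{-c\ell^3/n^2}$ for some $c\in(0,1/16]$.

If $\ell<20$ or $\ell^3\le n^2$, one Chebyshev polynomial for $[\delta,2]$, of degree $O(\delta^{-1/2})$, is enough. Assume otherwise.

*(Step 1: the guesses.)* Put $k=\lfloor\ell/10\rfloor$ and $s_j=100^j\delta$. The blocks $[s_j,2s_j]$, $1\le j\le k$, are disjoint and lie in $(\delta,1)$. Divide each into $m=\lceil4n/k\rceil$ equal open cells, so that $40\le m\le5n/k$.

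A random guess treats the blocks independently. In each block it selects nothing with probability $1/2$, and otherwise selects one uniformly random cell.

Given at most $n$ points, at least $k/2$ blocks contain at most $2n/k$ of them. In each such block, at least half the cells are empty. So, with probability at least $4^{-k}$, the guess selects at least $k/2$ cells and all selected cells are empty.

There are at most $2^{km}\le2^{5n}$ patterns of occupied cells. Since $2^{5n}e^{-4n}<1$, some list of $4n4^k$ guesses contains a successful guess for every pattern. As $n<\ell^{3/2}$, its length is at most $Ce^{\ell/4}$, which is within the required bound.

Discard the guesses that select fewer than $k/2$ cells. For each remaining guess, let $E$ be $[\delta,2]$ minus the selected cells $(a_j,b_j)$, indexed by their blocks. We construct a polynomial with $q(0)=1$ and $|q|\le1/2$ on $E$.

*(Step 2: the gain from one hole.)* Fix a selected index $j$. On $[a_j,b_j]$, define

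$$\psi(u)=\frac u{\sqrt{(u-\delta)(2-u)}}\prod_{i\ne j}\frac{|u-c_i|}{\sqrt{(u-a_i)(u-b_i)}}.$$

The first factor contributes $1-\frac u{2(u-\delta)}+\frac u{2(2-u)}\in[0.49,1]$ to $u\psi'/\psi$. Factor $i$ contributes, in absolute value, at most

$$\frac{u\,(b_i-a_i)}{2\,|u-a_i|\,|u-b_i|}\le100^{-|i-j|}.$$

Hence $1/3\le u\psi'/\psi\le2$. Since $b_j\le2a_j$, it follows that $\psi\le4\psi(a_j)$ and $\psi'\ge\psi(a_j)/(6a_j)$.

Let $Y,Y'$ be independent with the arcsine law on $(a_j,b_j)$. Then $\mathbb E[1/Y]=1/\sqrt{a_jb_j}$ and $\operatorname{Var}Y=(b_j-a_j)^2/8$. The condition defining $c_j$ reads $c_j=\mathbb E\psi(Y)/\mathbb E[\psi(Y)/Y]$. Therefore

$$\frac{c_j}{\sqrt{a_jb_j}}-1=\frac{\mathbb E\big[(\psi(Y)-\psi(Y'))(1/Y'-1/Y)\big]}{2\,\mathbb E[\psi(Y)/Y]}\ge\frac{\operatorname{Var}Y}{96a_j^2}\ge\frac1{3072m^2}.$$

For $0\le u\le\delta$, factor $j$ in (7) is at least $(1-100^{-j})c_j/\sqrt{a_jb_j}$. Multiplying over at least $k/2$ holes and integrating gives

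$$g_\infty(0)\ge\sqrt\delta\,\Big(1+\frac1{3072m^2}\Big)^{k/2}\ge\sqrt\delta\,e^{c\ell^3/n^2}.\tag{19}$$

*(Step 3: the polynomial.)* Extend $g_0$ by zero on $E$. It is subharmonic on $\widehat{\mathbb C}\setminus\{0\}$. Put $\mu(s)=\max_{|\zeta|\ge s}g_0(\zeta)$. Since $E\supset[\delta,2\delta]$, domain monotonicity and scaling give $\mu(\delta)\le C$.

The set $E$ also contains each segment $[s_j/4,s_j/2]$. Apply the maximum principle in $\{|\zeta|>s_j/4\}\cup\{\infty\}$ with this segment removed. On $|\zeta|\ge s_j$, the harmonic measure of the circle is at most some $\omega<1$, which is universal by scaling. Thus

$$\mu(s_j)\le\omega\,\mu(s_j/4)\le\omega\,\mu(s_{j-1}).$$

The sum in (8) is therefore at most $C\sum_j\omega^j$, a universal constant. So degree $\lceil C/g_\infty(0)\rceil$ suffices for $\max_E|q|\le1/2$. Inequality (19) completes the proof. ∎

### D.2 Proof of Lemma 2 for $\ell>n$

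Divide the points by $2$, so that they lie in $[\delta/2,1]$. Call a point *large* if it is at least $1/4$. For integers $m\ge2$, let

$$p_m(y)=\tfrac12\big[1-(1-2^my)(1-y)^{3m}\big].$$

Then $p_m(0)=0$, and $2^{m-1}y\le p_m(y)\le1/2$ for $0\le y\le2^{-m}$. Also, $p_m$ maps $[1/4,1]$ into $[1/2,1]$, because $2^m(3/4)^{3m}\le1$.

While some point is not large, take the greatest such point $y$, choose $m$ with $2^{-m-1}<y\le2^{-m}$, and apply $p_m$ to all points. Large points stay large, and $y$ becomes large. The process stops after at most $n$ steps. If $p$ is the resulting composition, then $q(u)=(1-p(u/2))^3$ satisfies $q(0)=1$ and $|q|\le27/64$ at the original points.

Let $m_1,m_2,\dots$ be the integers used. A point that becomes large only in the last step is multiplied by at least $2^{m_i-1}$ in step $i$, and it ends at most at $1/2$. Hence $\sum_i(m_i-1)\le\log_2(1/\delta)\le2\ell$.

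Include in the cover the polynomial of every sequence of length at most $n$ that obeys this constraint. There are at most $\binom{\lfloor2\ell\rfloor+n}{n}\le(3e\ell/n)^n$ such sequences. By AM–GM, each degree is at most

$$3\prod_i(3m_i+1)\le3(4+6\ell/n)^n.$$

Both quantities are at most $3(2\ell/n)^{4n}\le3\chi_{a_0}$. ∎

### D.3 Proof of Theorem 3

Let $D$ be the largest degree in the cover. A cycle takes $|\mathcal Q|+D\le C\chi$ rounds, with oracle answers during the gossip phase ignored. Each gossip phase lasts $D$ rounds and raises degrees by at most $D$, so the algorithm has the form (2).

Let $K=\lfloor T/(|\mathcal Q|+D)\rfloor$. If $K=0$, the claim follows from $\|\nabla f(0)\|^2\le2L\Delta$. Otherwise $K\ge cT/\chi$.

Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. Some $q\in\mathcal Q$ has $\|q(H)\Pi\|\le1/2$. Consider that copy and omit its subscript. Since $q(0)=1$, the averages satisfy $\bar x^{k+1}=\bar x^k-\gamma\bar g^k$. Put $v^k=\frac1n\sum_i\nabla f_i(x_i^k)$.

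For matrix sequences, write $[A]^2=\frac1n\sum_{k<K}\mathbb E\|A^k\|_F^2$. For vector sequences, write $[v]^2=\sum_{k<K}\mathbb E\|v^k\|^2$. Let $\partial G^k=G^k-G^{k-1}$. The two recursions and smoothness give

$$[\Pi X]\le\gamma[\Pi Y],\qquad[\Pi Y]\le2[\partial G],$$

$$[\partial G]\le\sqrt{2L\Delta}+2\sigma\sqrt K+L\big(2[\Pi X]+\gamma[v]+\gamma\sigma\sqrt K\big).$$

For $\gamma L\le1/8$, these imply $L[\Pi X]\le4\gamma L\big(\sqrt{2L\Delta}+[v]/8+3\sigma\sqrt K\big)$. Hence

$$L^2[\Pi X]^2\le2L\Delta+\tfrac12[v]^2+54\gamma L\sigma^2K.$$

Now sum the descent inequality for $f(\bar x^k)$, using $\|\nabla f(\bar x^k)-v^k\|^2\le\frac{L^2}n\|\Pi X^k\|_F^2$. This gives

$$[\nabla f(\bar x)]^2+(1-\gamma L)[v]^2\le\frac{2\Delta}\gamma+L^2[\Pi X]^2+\gamma L\sigma^2K.$$

Combining the last two displays,

$$\mathcal E_{\rm best}\le\frac1K[\nabla f(\bar x)]^2\le\frac{3\Delta}{\gamma K}+55\gamma L\sigma^2.$$

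The choice $\gamma=\min\{1/(8L),\sqrt{\Delta/(L\sigma^2K)}\}$ proves the theorem. ∎

### D.4 Proof of Corollary 1

The two bounds on $T^\star$ follow from Theorems 2 and 3, using $\sigma^2\le\varepsilon$.

Suppose $\ell=O(n^{2/3})$. Where $\ell\le n$, we have $\chi_{500}\ge\delta^{-1/2}e^{-125\ell^3/n^2}=\Omega(\delta^{-1/2})$. Where $\ell>n$, the hypothesis forces $\ell$ to be bounded, and the same conclusion holds.

Conversely, suppose $\ell^3/n^2\to\infty$ along a subsequence. Apply Theorem 3 with $n'=\max\{n,\lceil\ell\rceil\}$. Then $\ell^3/n'^2\to\infty$, and

$$T^\star\,\frac{\varepsilon\sqrt\delta}{L\Delta}\le C\sqrt\delta\,\chi_{a_0}(n',\beta)\le C\exp\Big(-\frac{a_0\ell^3}{6n'^2}\Big)\longrightarrow0.\qquad∎$$
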